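# Normalized Spectral Descent Reaches the Edge of Stability on Every Least-Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When neural networks are trained with sign descent or with normalized spectral descent (Muon without momentum), the sharpness in the norm of the optimizer has been observed to hover near twice the gradient norm divided by the step size. We ask whether the dynamics on quadratics explains this, as it does in the Euclidean norm. (i) For every norm and every smooth objective, the update direction is, on average over time, an approximate stationary point of the problem that defines the sharpness. (ii) For the spectral norm on multi-output least squares, the observed relation becomes exact in the limit, with the gradient norm averaged over two steps. This holds for every data matrix, every step size, and almost every initialization. The iterates enter a two-cycle in finite time for square and wide matrices, and converge to one for tall matrices under an eigenvalue gap. (iii) For sign descent, and for the spectral norm with a general Hessian, the relation can fail by an arbitrary factor on an open set of initializations. The main tool is a matrix-valued Lyapunov function, which also shows how to recover the minimizer from two consecutive iterates without decreasing the step size.

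## 1. Introduction

Full-batch gradient descent (GD) on neural networks typically operates at the *edge of stability*: the largest Hessian eigenvalue stays near $2/\alpha$, where $\alpha$ is the step size [1]. Quadratics explain why this eigenvalue is the relevant one. From almost every initialization, the top eigendirection is the first to become unstable.

Sign descent [2] and Muon [3] take steps of fixed length in the $\ell_\infty$ norm and the spectral norm, respectively [4]. Islamov et al. [5] define a sharpness for every norm, namely the largest curvature over its unit sphere. For sign descent and normalized spectral descent, their experiments show that this sharpness, divided by the dual norm of the gradient, hovers near $2/\alpha$. They raise the question of whether the Euclidean explanation has a counterpart in other norms.

The available theory does not answer this for normalized updates. The theorems of [5], and the follow-up [6], concern stability thresholds of the unnormalized method, and the divergence in [5] is shown from one special initialization. Normalized updates are understood in the Euclidean norm [7] and, for the spectral norm, when the Hessian is the identity [8]. On anisotropic least squares, normalized spectral descent is known to have no limit from almost every initialization [9]. To our knowledge, it was not known whether its oscillation becomes periodic, or which curvature it measures.

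In this work, we answer the question for least squares and show that the answer does not extend to all quadratics. Our results are as follows.

- **Any norm.** On a smooth, possibly nonconvex objective, the update direction nearly satisfies the first-order condition of the sharpness problem, on average over time (Theorem 1).
- **Least squares, every initialization.** The spectral iteration has a Lyapunov function that decreases in the positive semidefinite order (Lemma 2). The nonzero singular values of the gradient stay away from zero and become asymptotically two-periodic (Theorem 3). A matrix-weighted average of consecutive iterates converges to the minimizer (Proposition 4).
- **Least squares, almost every initialization.** The oscillation selects a global maximizer of the sharpness problem, so the relation observed in [5] holds exactly in the limit (Theorem 5). This is our main result.
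- **Other norms and Hessians.** Both the spectral norm and the least-squares structure are needed (Proposition 6).

All proofs are in the appendix.

## 2. Problem Setting and Normalized Updates

We write $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\preceq$ for the positive semidefinite order. If $G=U\Sigma V^\top$ is a singular value decomposition that retains only the positive singular values, then $\operatorname{msign}(G)=UV^\top$, and $\operatorname{msign}(0)=0$. A *null* set has Lebesgue measure zero.

**Normalized updates.** Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $g_t=\nabla f(x_t)$. For a constant $\alpha>0$, we study
$$
x_{t+1}=x_t-\alpha s_t,\qquad \|s_t\|\le1,\qquad \langle g_t,s_t\rangle=\|g_t\|_* . \tag{1}
$$
Sign descent uses the $\ell_\infty$ norm and $s_t=\operatorname{sign}(g_t)$. The *spectral iteration* uses the spectral norm, whose dual is the nuclear norm, and $s_t=\operatorname{msign}(g_t)$. We put $f_\star=\inf f$ and $\Delta=f(x_0)-f_\star$.

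**Sharpness and threshold.** The sharpness of a Hessian $\mathcal H$ and the threshold at time $t$ are
$$
\Lambda(\mathcal H)=\max_{\|s\|\le1}\langle s,\mathcal Hs\rangle,\qquad
\theta_t=\frac{\|g_t\|_*+\|g_{t+1}\|_*}{\alpha}. \tag{2}
$$
In this notation, the observation of [5] reads $\Lambda\approx\theta_t$. An exact statement requires the average over two steps. Already on a scalar quadratic, $|g_t|$ ends up alternating between two values that generally differ.

**Least squares.** Consider $f(X)=\frac12\|MX-Y\|_F^2$ for $X\in\mathbb R^{d\times n}$, with $H=M^\top M\ne0$. The columns of every gradient and of every spectral update lie in the range of $H$. We may therefore restrict to that range and assume $H\succ0$, so that $d$ is the rank of $M$.

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H$, let $X_\star$ be the minimizer, and let $m=\min(d,n)$. By Ky Fan's maximum principle, the sharpness in the spectral norm is $\Lambda=\lambda_1+\dots+\lambda_m$ (see also [9]). We write
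$$
E_t=X_t-X_\star,\quad G_t=HE_t,\quad S_t=\operatorname{msign}(G_t),\quad P_t=(G_t^\top G_t)^{1/2},\quad A_t=S_t^\top HS_t .
$$
Thus $G_t=S_tP_t$ and $\alpha\theta_t=\operatorname{tr}(P_t+P_{t+1})$. Table 1 summarizes the behavior on quadratics.

**Table 1.** Normalized updates on strongly convex quadratics, from almost every initialization.

| Norm | Objective | Iterates | $\theta_t\to\Lambda$ | Source |
|---|---|---|---|---|
| Euclidean | $\lambda_1>\lambda_2$ | tend to a two-cycle | yes | [7] |
| Spectral | $H=I$ | enter a two-cycle | yes | [8] |
| Spectral | least squares, $d\le n$ | enter a two-cycle | yes | Theorem 5 |
| Spectral | least squares, $d>n$ | tend to a two-cycle if $\lambda_n>\lambda_{n+1}$ | yes, with or without a gap | Theorem 5 |
| Spectral | general Hessian | not determined here | can fail | Proposition 6 |
| $\ell_\infty$ | general Hessian | enter a two-cycle | can fail | Proposition 6 |

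## 3. Arbitrary Norm

We start with what holds without any structure. Let $\mathcal H_t=\int_0^1\nabla^2f(x_t-\tau\alpha s_t)\,d\tau$ be the mean Hessian along a step, and let $c_t=\langle s_t,\mathcal H_ts_t\rangle$ be the curvature along it. Lipschitz constants refer to $\|\cdot\|$, its dual, and the operator norm between them.

**Theorem 1 (Curvature along the step).** *Let $f$ be bounded below, with an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Every trajectory of (1) satisfies $c_t\le\|\mathcal H_ts_t\|_*\le\theta_t$ and*
$$
\frac1T\sum_{t=0}^{T-1}(\theta_t-c_t)\le\frac1T\Big(\frac{2\Delta}{\alpha^2}+\frac L4\Big)+\frac{\rho\alpha}{6}. \tag{3}
$$

Since $c_t\le\Lambda(\mathcal H_t)$, the right side of (3) bounds the average amount by which the sharpness falls short of the threshold. It also bounds the average of $\|\mathcal H_ts_t\|_*-c_t$, which vanishes exactly when $s_t$ is a stationary point of the maximization in (2).

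That maximization is not concave, so a stationary value can lie far below $\Lambda$. The next two sections close this gap for least squares.

## 4. Least Squares from Every Initialization

Theorem 1 rests on the scalar function $f-\frac\alpha2\|\nabla f\|_*$. For the spectral iteration on least squares, this function is, up to a constant, half the trace of a matrix, and the whole matrix is monotone. Define
$$
W_t=E_t^\top HE_t-\alpha P_t,\qquad D_t=P_t+P_{t+1}-\alpha A_t,\qquad B=\frac{2\Delta}{\alpha}+\frac{\alpha\Lambda}{4}.
$$

**Lemma 2 (Matrix Lyapunov function).** *For every $X_0$ and $\alpha>0$, we have $W_t-W_{t+1}=\alpha D_t\succeq0$. Moreover, $\sum_t\operatorname{tr}D_t\le B$ and the iterates are bounded.*

The polar factor is discontinuous where the rank drops, so the main obstacle is a singular value of $G_t$ that tends to zero. Such a singular value would force $W_t$ to have negative eigenvalues arbitrarily close to zero. This is impossible for a decreasing sequence of matrices, and we obtain the following result.

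**Theorem 3 (Period two).** *Fix any $X_0$ and $\alpha>0$. The rank of $G_t$ is eventually equal to a constant $r$, and the following hold.*

*(a) The nonzero singular values of $G_t$ are bounded away from zero, uniformly in $t$.*

*(b) We have $\sum_t\|X_{t+2}-X_t\|_F^2<\infty$. The limits $P=\lim P_{2t}$ and $P'=\lim P_{2t+1}$ exist. The matrix $(P+P')/\alpha$ has $r$ nonzero eigenvalues, and they form part of the spectrum of $H$, counted with multiplicity.*

*(c) If $r=d$, then $X_{t+2}=X_t$ for all large $t$. If the eigenvalues of $H$ are distinct, then $X_{2t}$ and $X_{2t+1}$ converge for every $r$.*

Although the iterates oscillate, two consecutive ones locate the minimizer. The following average uses only quantities that the iteration already provides, since $P_t=S_t^\top G_t$.

**Proposition 4 (Recovery of the minimizer).** *Let $\widehat X_t=X_t+(X_{t+1}-X_t)(P_t+P_{t+1})^\dagger P_t$, where $\dagger$ is the pseudoinverse. For every $X_0$ and $\alpha>0$, we have $\widehat X_t\to X_\star$ and*
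$$
\min_{0\le t<T}\|\nabla f(\widehat X_t)\|_F^2\le\frac{\lambda_1(\Delta+\alpha^2\Lambda/8)}{T}+\frac{B^2}{2T^2}.
$$

## 5. Selection of the Sharpness

Theorem 3 does not say which eigenvalues of $H$ appear in the limit. If the columns of $E_0$ lie in an invariant subspace of $H$, they never leave it, so the largest eigenvalues can be missed. Our main result shows that this happens only on a null set.

**Theorem 5 (Edge of stability).** *For every $H\succ0$, every $\alpha>0$, and almost every $X_0$, the spectral iteration has the following properties.*

*(a) The $m$ largest eigenvalues of $(P_t+P_{t+1})/\alpha$ converge to $\lambda_1,\dots,\lambda_m$, and the others are zero. In particular,*
$$
\lim_{t\to\infty}\frac{\Lambda}{\tfrac12\big(\|G_t\|_*+\|G_{t+1}\|_*\big)}=\frac2\alpha .
$$

*(b) If $d\le n$, the iterates enter a two-cycle after finitely many steps. If $d>n$ and $\lambda_n>\lambda_{n+1}$, they converge to a two-cycle whose errors have their columns in the top $n$-dimensional eigenspace of $H$.*

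*(c) The excess loss $\frac12\big(f(X_t)+f(X_{t+1})\big)-f_\star$ converges to a number in $[\alpha^2\Lambda/8,\ \alpha^2\Lambda/4)$.*

Part (a) says more than $\theta_t\to\Lambda$, because each of the top $m$ curvatures can be read off from two consecutive gradients. Part (c) determines the loss floor up to a factor of two. Its interval cannot be narrowed, since the two-cycles of a scalar quadratic already fill it.

## 6. Other Norms and Hessians

We finally consider arbitrary strongly convex quadratics. Some of the structure remains, but the selection of the global maximum is lost.

**Proposition 6 (General quadratics).** *Let $\alpha>0$. In (a) and (b), let $f$ be any quadratic with Hessian $\mathcal H\succ0$.*

*(a) From almost every initialization, sign descent enters a two-cycle after finitely many steps.*

*(b) Let $d\ge n$. For almost every $X_0$, if the spectral iteration converges to a two-cycle with full-rank gradients, then the direction $S$ of that cycle satisfies the first- and second-order necessary conditions for maximizing $\langle S,\mathcal HS\rangle$ subject to $S^\top S=I$.*

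*(c) Let $0<a<b$. For sign descent on $\mathbb R^2$, and for the spectral iteration on $\mathbb R^{2\times2}$, there are a strongly convex quadratic with $\Lambda=2b$ and a nonempty open set of initializations on which $\theta_t=2a$ for all $t$.*

The example for sign descent is a least-squares problem with one output. Hence Theorem 5 extends neither to all norms nor to all Hessians. By Theorem 1, any asymptotic failure on a quadratic is one-sided, since $\limsup\theta_t\le\Lambda$. The experiments of [5] likewise find the sharpness around or above the threshold.

## 7. Conclusion

Normalized steepest descent searches for a stationary point of its own sharpness problem. For the spectral norm on least squares, it finds the global maximum from almost every initialization, and the edge-of-stability relation holds exactly in the limit. For other norms or Hessians it need not. Our analysis uses the exact polar factor and no momentum. It leaves open the convergence of the iterates themselves when $\lambda_n=\lambda_{n+1}$, and their convergence to a two-cycle for general Hessians.

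---

**Organization of the appendix.** Appendix A compares the results with earlier work. Appendix B proves Theorem 1. Appendix C proves the statements of Section 4, Appendix D proves Theorem 5, and Appendix E proves Proposition 6.

## A. Relation to prior results

**Two-cycles on quadratics.** Arora et al. [7] prove that Euclidean normalized GD converges to a two-cycle along a simple top eigenvector, provided that the corresponding coordinate never vanishes. This is the one-column case of our setting, where $P_t$ and $A_t$ are scalars. Gonon et al. [8] treat $H=I$, where the singular values evolve independently. In general, $P_t$, $P_{t+1}$, and $A_t$ do not commute, and neither reduction is available. Two-cycles also arise for Muon with momentum on a scalar quadratic [10] and for sharpness-aware minimization [11].

**Spectral updates on least squares.** Jawanpuria et al. [9] prove that the spectral iteration has no limit from almost every initialization. Their lower bound on the error gives an excess loss of at least $\alpha^2\lambda_d/8$ at one of any two consecutive iterates. Theorem 5(c) shows that the true order is $\alpha^2(\lambda_1+\dots+\lambda_m)$. They also find this sum in the step-size threshold of the unnormalized update. Lemma 7 below is their argument that the step map pulls null sets back to null sets. It is what allows Theorem 5 to hold for every step size.

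**Lyapunov functions.** Identities between the change of the loss and the curvature along a step are used in [5, 12, 13], and [13] organizes them through a function of consecutive iterates. Theorem 1 is in this spirit. For normalized updates, the terms $\theta_t-c_t$ are nonnegative and dominate a stationarity gap, so they cannot cancel over time. Deriving period two from an energy of two consecutive states is classical for threshold networks [14], and Proposition 6(a) is an argument of that type.

**Avoidance of unstable points.** Appendix D follows the stable-manifold method of [15], in the version for noninvertible maps in [17]. The additional steps are an instability criterion for a product of two noncommuting operators and the treatment of repeated eigenvalues.

## B. Proof for an arbitrary norm

*Proof of Theorem 1.* We have $\alpha\mathcal H_ts_t=g_t-g_{t+1}$. The bound $\|s_t\|\le1$ and the triangle inequality give $c_t\le\|\mathcal H_ts_t\|_*\le\theta_t$.

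Let $\phi(\tau)=f(x_t-\tau\alpha s_t)$. Then $\phi'(0)=-\alpha\|g_t\|_*$ and $\phi'(1)=\phi'(0)+\alpha^2c_t$, and $\phi''$ is $\rho\alpha^3$-Lipschitz. The trapezoid rule for $\int_0^1\phi'$ gives
$$
f(x_{t+1})-f(x_t)\le-\alpha\|g_t\|_*+\frac{\alpha^2}{2}c_t+\frac{\rho\alpha^3}{12}.
$$
Hence $V_t=f(x_t)-\frac\alpha2\|g_t\|_*$ satisfies
$$
V_{t+1}\le V_t-\frac{\alpha^2}{2}(\theta_t-c_t)+\frac{\rho\alpha^3}{12}. \tag{4}
$$
Smoothness gives $f(x_t)-f_\star\ge\|g_t\|_*^2/(2L)$, so $V_t\ge f_\star-L\alpha^2/8$. Since $V_0\le f(x_0)$, summing (4) proves (3). ∎

## C. Proofs for every initialization

In computations that involve one step, we drop the index $t$ and mark time $t+1$ by a prime. Put $R=HS-SA$ and $N=S+S'$. The matrix $S^\top S$ is the projector onto the row space of $G$, so $S^\top R=0$. From $G'=G-\alpha HS$ we get $\ker G\subseteq\ker G'$ and
$$
G'=S(P-\alpha A)-\alpha R,\qquad P'^2=(P-\alpha A)^2+\alpha^2R^\top R. \tag{5}
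$$
The inclusion of kernels gives $\operatorname{tr}(SP'S^\top)=\operatorname{tr}P'$. Since $S^\top G'=P-\alpha A$, we also have
$$
\operatorname{tr}(NP'N^\top)=2\operatorname{tr}P'+2\operatorname{tr}(S^\top G')=2\operatorname{tr}D. \tag{6}
$$

*Proof of Lemma 2.* Since $E'=E-\alpha S$ and $E^\top HS=P$,
$$
W'=E^\top HE-2\alpha P+\alpha^2A-\alpha P'=W-\alpha D .
$$
The matrix square root is operator monotone, so (5) gives $P'\succeq|\alpha A-P|\succeq\alpha A-P$. Here $|K|=(K^2)^{1/2}$ for a symmetric matrix $K$. This proves $D\succeq0$.

Completing the square,
$$
W=\big(E-\tfrac\alpha2S\big)^\top H\big(E-\tfrac\alpha2S\big)-\tfrac{\alpha^2}{4}A .
$$
As $\operatorname{tr}A\le\Lambda$, we get $-\alpha^2\Lambda/4\le\operatorname{tr}W_t\le\operatorname{tr}W_0\le2\Delta$. Telescoping gives $\sum_t\operatorname{tr}D_t\le B$. The last display and the upper bound on $\operatorname{tr}W_t$ show that $E_t$ is bounded. ∎

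*Proof of Theorem 3.*

*Step 1. The singular values stay away from zero.* By Lemma 2, each ordered eigenvalue of $W_t$ is nonincreasing in $t$. Once negative, it stays at or below its first negative value. There are only $n$ such sequences, so there is $\gamma>0$ such that no $W_t$ has an eigenvalue in $(-\gamma,0)$. Equivalently,
$$
W_t^2+\gamma W_t\succeq0\quad\text{for all }t.
$$
Let $\sigma>0$ be a singular value of $G_t$ with unit right singular vector $u$. Then $\|G_tu\|=\sigma$ and $W_tu=G_t^\top H^{-1}G_tu-\alpha\sigma u$. With $C=\alpha+\sup_t\|G_t\|_2/\lambda_d$, this gives
$$
\|W_tu\|\le C\sigma,\qquad u^\top W_tu\le\sigma^2/\lambda_d-\alpha\sigma .
$$
Therefore $0\le(C^2+\gamma/\lambda_d)\sigma^2-\gamma\alpha\sigma$. So $\sigma\ge\gamma\alpha/(C^2+\gamma/\lambda_d)$, which proves (a).

*Step 2. Reduction to full column rank.* The kernels of $G_t$ increase, so they are eventually constant. If the final rank $r$ is zero, then $X_t=X_\star$ eventually and all claims hold. Otherwise, discard finitely many steps and multiply $E_t$ on the right by a fixed orthonormal basis of the final row space. This commutes with the iteration. We may thus assume that $n=r$ and $S_t^\top S_t=I$, and that $P_t$ and $P_t^{-1}$ are bounded.

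*Step 3. Summability.* Since $D_t\succeq0$, Lemma 2 gives $\sum_t\|D_t\|_F<\infty$. By (6), $\sum_t\|N_t\|_F^2<\infty$, which is the first claim of (b) because $X_{t+2}-X_t=-\alpha N_t$. Substituting $P-\alpha A=D-P'$ into (5) gives
$$
N=(SD-\alpha R)P'^{-1},\qquad \alpha^2\|R\|_F^2=2\operatorname{tr}(P'D)-\operatorname{tr}(D^2). \tag{7}
$$
In particular, $\sum_t\|R_t\|_F^2<\infty$.

*Step 4. The limits exist.* Since $S'=N-S$ and $S^\top HR=R^\top R$,
$$
A'-A=N^\top HN-S^\top HN-N^\top HS,\qquad S^\top HN=(AD-\alpha R^\top R)P'^{-1}.
$$
By Step 3, $\sum_t\|A_{t+1}-A_t\|_F<\infty$. Hence
$$
P_{t+2}-P_t=\alpha(A_{t+1}-A_t)+D_{t+1}-D_t
$$
is absolutely summable as well.

For the rest of the proof, $A,P,P'$ denote the limits of $A_t,P_{2t},P_{2t+1}$. They are positive definite, and $P+P'=\alpha A$ because $D_t\to0$. Since $R_t\to0$, every limit point of $S_t$ belongs to
$$
\mathcal S=\{S:S^\top S=I,\ HS=SA\}. \tag{8}
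$$
Thus $A$ represents $H$ on an invariant subspace of dimension $r$. This proves (b).

*Step 5. Two-cycles.* If $r=d$, then $S_t$ is orthogonal and $R_t=0$. By (5),
$$
S_t^\top S_{t+1}=(P_t-\alpha A_t)\,|P_t-\alpha A_t|^{-1}.
$$
This matrix is symmetric with eigenvalues $\pm1$. It tends to $-I$ because $N_t\to0$, so it equals $-I$ for all large $t$. Then $X_{t+2}=X_t$.

If the eigenvalues of $H$ are distinct, then $\mathcal S$ is finite. The bounded sequence $E_{2t}=H^{-1}S_{2t}P_{2t}$ then has finitely many limit points and vanishing increments, so it converges. The same holds for $E_{2t+1}$. ∎

*Proof of Proposition 4.* We return to the one-step notation and restrict to the row space of $G$, where $P\succ0$. The case $G=0$ is trivial. Let $J=P'(P+P')^{-1}P$ be the parallel sum of $P$ and $P'$ [18]. It satisfies
$$
J=P-P(P+P')^{-1}P=P'-P'(P+P')^{-1}P'=\tfrac14(P+P')-\tfrac14(P-P')(P+P')^{-1}(P-P').
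$$
These three expressions give, in order,
$$
J\succeq0,\qquad J\preceq P',\qquad J\preceq\tfrac14(P+P'). \tag{9}
$$
Using $\alpha HS=SP-S'P'$, we obtain
$$
\nabla f(\widehat X)=SP-(SP-S'P')(P+P')^{-1}P=NJ .
$$
By (6), (9), and $P+P'=\alpha A+D$,
$$
\|\nabla f(\widehat X)\|_F^2\le\|J\|_2\operatorname{tr}(NP'N^\top)\le\tfrac12(\alpha\lambda_1+\operatorname{tr}D)\operatorname{tr}D .
$$
By Lemma 2, $\operatorname{tr}D_t\to0$, so $\widehat X_t\to X_\star$. Moreover, $\operatorname{tr}D_t\le B/T$ for some $t<T$, which gives the stated bound. ∎

## D. Proof of the selection theorem

We first show that a two-cycle is unstable whenever its direction violates the second-order condition of the sharpness problem. We then show that unstable cycles attract only a null set.

The three lemmas hold for any self-adjoint operator $\mathcal H\succ0$ on $\mathbb R^{d\times n}$. Let $F(E)=E-\alpha\operatorname{msign}(\mathcal HE)$ be the step map, and let $\Psi=F\circ F$.

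**Lemma 7 (Null preimages, after [9]).** *The preimage of a null set under $F$ is null. In particular, for almost every $E_0$, all gradients have full rank.*

*Proof.* The set where $\mathcal HE$ has deficient rank is a closed null cone, and $F$ is smooth outside it. There, $DF(E)=I-\alpha K(E)$, where $K(\tau E)=K(E)/\tau$ for $\tau>0$ by the scale invariance of $\operatorname{msign}$.

Thus $\det DF(\tau E)$ is a polynomial in $1/\tau$ that tends to $1$ as $\tau\to\infty$. It has finitely many zeros on each ray, so integration in polar coordinates shows that $\{\det DF=0\}$ is null. The remaining open set is a countable union of open sets on which $F$ is a diffeomorphism, which proves the first claim. The second follows by taking iterated preimages of the cone. ∎

Let $d\ge n$, and let $Z=\Psi(Z)$ be a point such that the gradients at $Z$ and $F(Z)$ have full rank. The two updates cancel, so these gradients are $SP$ and $-SP'$, with $S^\top S=I$ and $P,P'\succ0$. Subtracting them gives
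$$
\mathcal HS=SA,\qquad A=(P+P')/\alpha. \tag{10}
$$
Let $\mathcal T=\{\Xi:S^\top\Xi+\Xi^\top S=0\}$ be the tangent space of the constraint $S^\top S=I$. We call $Z$ *bad* if
$$
\langle\Xi,\mathcal H\Xi\rangle>\langle\Xi,\Xi A\rangle\quad\text{for some }\Xi\in\mathcal T. \tag{11}
$$

**Lemma 8 (Instability).** *If $Z$ is bad, then $D\Psi(Z)$ has a real eigenvalue greater than one.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal T$. Define self-adjoint positive definite operators on $\mathcal T$ by
$$
\mathcal P\Xi=\Pi(\Xi P),\qquad \mathcal P'\Xi=\Pi(\Xi P'),\qquad \mathcal K\Xi=\Pi(\mathcal H\Xi).
$$
Differentiating the polar decomposition $G=SP$ gives $\dot G=\dot SP+S\dot P$. Here $\dot S\in\mathcal T$, and $S\dot P\perp\mathcal T$ because $\dot P$ is symmetric. So the derivative of $\operatorname{msign}$ at $SP$ is $\mathcal P^{-1}\Pi$. Since $\operatorname{msign}$ is odd, its derivative at $-SP'$ is $\mathcal P'^{-1}\Pi$.

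It follows that $D\Psi(Z)$ maps $\mathcal T$ into itself and acts there as $(I-\alpha\mathcal P'^{-1}\mathcal K)(I-\alpha\mathcal P^{-1}\mathcal K)$. Conjugation by $\mathcal K^{1/2}$ turns this operator into $\mathcal B'\mathcal B$, where
$$
\mathcal B=\alpha\mathcal K^{1/2}\mathcal P^{-1}\mathcal K^{1/2}-I\succ-I,\qquad
\mathcal B'=\alpha\mathcal K^{1/2}\mathcal P'^{-1}\mathcal K^{1/2}-I\succ-I .
$$
For $0\le\tau\le1$, consider the continuous family of self-adjoint operators
$$
\mathcal C(\tau)=I-(I+\tau\mathcal B)^{-1}-(I+\mathcal B')^{-1}.
$$
We have $\mathcal C(0)\prec0$. By (11), the operator
$$
\mathcal C(1)=\mathcal K^{-1/2}\big(\mathcal K-(\mathcal P+\mathcal P')/\alpha\big)\mathcal K^{-1/2}
$$
has a positive eigenvalue. Hence $\mathcal C(\tau)$ is singular for some $\tau\in(0,1)$. The identity
$$
(I+\mathcal B')\,\mathcal C(\tau)\,(I+\tau\mathcal B)=\tau\mathcal B'\mathcal B-I
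$$
shows that $1/\tau$ is an eigenvalue of $\mathcal B'\mathcal B$. ∎

When $H$ has repeated eigenvalues, Theorem 3 gives convergence only up to a symmetry. The next lemma allows for this. We use the center-stable manifold theorem [16, Theorem 5.1] in the following local form [17, Theorem 5]. *If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one, then that point has a neighborhood such that the points whose forward orbits stay in it form a null set.*

**Lemma 9 (Null basins).** *Let $\Gamma$ be a closed group of orthogonal $d\times d$ matrices whose left action commutes with $\mathcal H$. The set of $E_0$ such that $\operatorname{dist}(E_{2t},\Gamma Z)\to0$ for some bad $Z$ is null.*

*Proof.* The map $\Psi$ commutes with $\Gamma$. Fix a bad $Z$. Its orbit $\mathcal O=\Gamma Z$ is a compact smooth manifold of fixed points of $\Psi$. Both $\Psi$ and the nearest-point projection $\pi$ onto $\mathcal O$ are smooth near $\mathcal O$.

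The map $\Gamma\to\mathcal O$, $Q\mapsto QZ$, is a submersion. So for $E$ near $Z$ we can choose $Q(E)\in\Gamma$ smoothly, with $Q(Z)=I$ and $Q(E)\pi(E)=Z$. Define $\widetilde\Psi(E)=Q(E)\Psi(E)$. For some constant $C$ and all $E$ near $Z$,
$$
\|\widetilde\Psi(E)-Z\|_F=\|\Psi(E)-\Psi(\pi(E))\|_F\le C\operatorname{dist}(E,\mathcal O). \tag{12}
$$

The derivative $D\Psi(Z)$ is the identity on the tangent space $T_Z\mathcal O$. So the eigenvalue from Lemma 8 belongs to the map induced on the quotient by $T_Z\mathcal O$. The difference $D\widetilde\Psi(Z)-D\Psi(Z)$ takes values in $T_Z\mathcal O$. Hence $D\widetilde\Psi(Z)$ induces the same quotient map and also has this eigenvalue. Let $\Omega$ be an open ball around $Z$ on which (12) and the center-stable manifold theorem for $\widetilde\Psi$ apply.

Choose $\varepsilon>0$ with $(C+1)\varepsilon$ smaller than the radius of $\Omega$, and let $\mathcal U_Z=\{E:\operatorname{dist}(E,\mathcal O)<\varepsilon\}$. Suppose that $E\in\Omega$ and $\Psi^k(E)\in\mathcal U_Z$ for all $k\ge0$. By induction and (12), $\widetilde\Psi^k(E)$ lies in both $\Gamma\Psi^k(E)$ and $\Omega$ for all $k$. Such points $E$ therefore form a null set. Countably many images of $\Omega$ under $\Gamma$ cover $\mathcal U_Z$. Hence the set $\mathcal N_Z$ of all points whose forward $\Psi$-orbit stays in $\mathcal U_Z$ is null.

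By Lindelöf's lemma, countably many of the sets $\mathcal U_{Z_j}$ cover all bad points. These sets are open and $\Gamma$-invariant. If $E_{2t}$ approaches the orbit of a bad point, it eventually stays in one of them, so $E_0\in F^{-2k}(\mathcal N_{Z_j})$ for some $j$ and $k$. By Lemma 7, this countable union is null. ∎

*Proof of Theorem 5.* By Lemma 7, we may assume that every $G_t$ has rank $m$. We use the reduction and the limits $A,P,P'$ from Steps 2 and 4 of the proof of Theorem 3.

*(a)* If $d\le n$, then $r=d$, and the claim is Theorem 3(b).

Let $d>n$, and let $\Gamma$ be the group of all orthogonal matrices that commute with $H$. This group acts transitively on the set $\mathcal S$ in (8). Indeed, for $S,\tilde S\in\mathcal S$, the map $Sv\mapsto\tilde Sv$ is an isometry between two invariant subspaces and commutes with $H$. Their orthogonal complements carry the same spectrum of $H$, so the isometry extends to an element of $\Gamma$.

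Fix $S\in\mathcal S$ and put $Z=H^{-1}SP$. Every limit point of the bounded sequence $E_{2t}$ lies in $\Gamma Z$, so $\operatorname{dist}(E_{2t},\Gamma Z)\to0$. The gradient at $F(Z)$ is $SP-\alpha SA=-SP'$. Hence $\Psi(Z)=Z$, and both gradients have full rank.

Suppose that the spectrum of $A$ is not $\lambda_1,\dots,\lambda_n$. Then $H$ has a unit eigenvector $w$ with $S^\top w=0$ whose eigenvalue $\lambda$ exceeds the smallest eigenvalue $\mu$ of $A$. Let $v$ be a unit eigenvector of $A$ for $\mu$. The matrix $\Xi=wv^\top$ lies in $\mathcal T$ and satisfies
$$
\langle\Xi,H\Xi\rangle=\lambda>\mu=\langle\Xi,\Xi A\rangle .
$$
So $Z$ is bad. By Lemma 9, this occurs only for a null set of initializations. This proves the claim on the eigenvalues, and taking traces gives $\theta_t\to\Lambda$.

*(b)* The case $d\le n$ is Theorem 3(c). Let $d>n$ and $\delta=\lambda_n-\lambda_{n+1}>0$. Let $U$ contain the top $n$ orthonormal eigenvectors of $H$, and let $U_\perp$ contain the others. Put $Y_t=U_\perp^\top S_t$ and $H_\perp=U_\perp^\top HU_\perp$, so that $U_\perp^\top R_t=H_\perp Y_t-Y_tA_t$.

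By (a), $A_t\succeq(\lambda_{n+1}+\delta/2)I$ for large $t$. As in the residual bound of [19],
$$
\tfrac\delta2\|Y_t\|_F^2\le\langle Y_t,\,Y_tA_t-H_\perp Y_t\rangle\le\|Y_t\|_F\|R_t\|_F .
$$
So $\|Y_t\|_F\le2\|R_t\|_F/\delta$, which tends to zero. Moreover, $R_t=(I-S_tS_t^\top)R_t$ and $\|U^\top(I-S_tS_t^\top)\|_F=\|Y_t\|_F$. Therefore $\|U^\top R_t\|_F\le2\|R_t\|_F^2/\delta$ for large $t$, which is summable.

By (7), $\sum_t\|U^\top(S_t+S_{t+1})\|_F<\infty$, so $(-1)^tU^\top S_t$ converges. Together with $Y_t\to0$, this shows that $(-1)^tS_t$ converges to a matrix with columns in the range of $U$. The claim follows from $E_t=H^{-1}S_tP_t$.

*(c)* From $R_t\to0$ we get $S_t^\top H^{-1}S_t\to A^{-1}$. Hence the excess loss averaged over two steps converges to
$$
\tfrac14\operatorname{tr}\big(PA^{-1}P+P'A^{-1}P'\big)=\tfrac{\alpha^2}{4}\operatorname{tr}A-\tfrac\alpha2\operatorname{tr}J,
$$
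where $J=P'(P+P')^{-1}P=(P^{-1}+P'^{-1})^{-1}\succ0$. By (9), $J\preceq\alpha A/4$. Since $\operatorname{tr}A=\Lambda$ by (a), the limit lies in $[\alpha^2\Lambda/8,\ \alpha^2\Lambda/4)$. ∎

## E. Proofs for other norms and Hessians

*Proof of Proposition 6.*

*(a)* The iterates lie in the lattice $x_0+\alpha\mathbb Z^d$. For $x_0$ outside a countable union of hyperplanes, no point of this lattice has a zero gradient coordinate.

By (4) with $\rho=0$, the coercive function $f-\frac\alpha2\|\nabla f\|_1$ does not increase along the trajectory. So the iterates take finitely many values. The quantity
$$
\alpha(\theta_t-c_t)=\|g_{t+1}\|_1+\langle g_{t+1},s_t\rangle
$$
then takes finitely many values as well. It is nonnegative and summable by Theorem 1, so it is eventually zero. This forces $s_{t+1}=-s_t$, and hence $x_{t+2}=x_t$.

*(b)* Equation (10), with $A$ symmetric, is the first-order condition. The second-order necessary condition is the negation of (11). Apply Lemma 9 with $\Gamma=\{I\}$.

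*(c)* For sign descent, let $u=(1,1)$ and $v=(1,-1)$, and take $\mathcal Hu=au$ and $\mathcal Hv=bv$. Then $\Lambda=2b$. Write $g_0=pu+qv$ and consider the open set
$$
|q|<p<\alpha a-|q|. \tag{13}
$$
There $s_0=u$ and $g_1=-(\alpha a-p)u+qv$, so $s_1=-u$ and $x_2=x_0$. The two gradients have $\ell_1$ norms $2p$ and $2(\alpha a-p)$. Hence $\theta_t=2a$ for all $t$.

For the spectral iteration, $\mathbb R^{2\times2}$ is the orthogonal sum of two planes: the multiples of rotations and the multiples of reflections. Let $\mathcal H$ be multiplication by $a$ on the first plane and by $b$ on the second. Then $\Lambda=2b$, attained at any reflection.

Write $G_0=pU+qV$, where $U$ is a rotation, $V$ is a reflection, and $p,q\ge0$. The matrix $U^\top V$ is symmetric with eigenvalues $\pm1$. So whenever $|z|>q$, the matrix $zU+qV=U(zI+qU^\top V)$ has polar factor $\operatorname{sign}(z)U$ and nuclear norm $2|z|$. Condition (13) again defines a nonempty open set, on which $S_0=U$, $G_1=-(\alpha a-p)U+qV$, and $S_1=-U$. Hence $X_2=X_0$ and $\theta_t=2a$ for all $t$. ∎
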